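# On the Length of Tabu Search Cycles for the Max Sat Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic tabu search without a time limit eventually cycles. For their MAX-$k$-SAT algorithm with an infinite taboo list, Pankratov and Borodin asked for the expected number of steps before the cycle and for its expected length. They took the worst case on $n$ variables to be $2^n$. In the first part of this paper we show that, for every fixed $k\ge3$, the worst case is factorial. There are satisfiable unweighted formulas with $O(n)$ clauses on which both quantities are at least $(n-O(\sqrt n))!$, however ties are broken. This is optimal up to a factor $2^{O(n)}$. In the second part we consider uniformly random formulas with $m$ clauses. For $k\ge 3$ and $4n\le m=o(n\log n)$, both expectations are $n^{(1+o(1))n}$. The lower bound comes from rare formulas, and the range includes 3-SAT at density 4.25. For polynomially bounded $m=\omega(n\log n)$, both expectations drop to $2^{o(n)}$.

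## 1 Introduction

Many practical algorithms for maximum satisfiability are based on local search. In the exact MAX-$k$-SAT problem, we are given $m$ clauses over $n$ variables, each with $k$ literals on distinct variables, and we wish to satisfy as many as possible. Basic local search flips one variable at a time and stops at a local optimum. Tabu search [4] continues past this point, using a list of recent flips to avoid undoing its own moves.

Pankratov and Borodin [8] studied a version of tabu search that gives up after $n$ steps without improvement. They also tried the natural way of strengthening it, which is to lengthen the list and to run until a loop is detected. This variant stopped quickly in their experiments, and their appendix contrasts the observed times on 500 variables with a worst case of $2^{500}$. Among their open questions they ask, for an infinite list, how many steps the search is expected to make before it enters a cycle and how long that cycle is expected to be. We consider these questions in the worst case and in the random model of their experiments.

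In the first part of the paper, we show that the number of truth assignments does not bound the running time. For every fixed $k\ge3$, a formula can force the search to enumerate the orderings of nearly all the variables in its own taboo list. Both the cycle and the path leading to it then have length at least $(n-O(\sqrt n))!$. For a finite tenure $t\le n$, the bound is $(t-O(\sqrt t))!$. On these formulas the search never improves on its initial assignment, although a satisfying assignment is a constant number of flips away.

In the second part, we determine the two expectations to first order in the exponent. For $k\ge3$ and an infinite list, both are $(n!)^{1+o(1)}$ at every clause density from 4 up to $o(\log n)$. Hence no bound of the form $2^{O(n)}$ holds even on average. This is consistent with the experiments, because the formulas that we count are rare. We also show that the limit $\log n$ is of the right order: at polynomially bounded densities $\omega(\log n)$, both expectations are subexponential.

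## 2 Tabu Search for MAX-k-SAT

All formulas are unweighted, $k$ is fixed, and constants may depend on $k$. We write 0 for false and 1 for true.

### 2.1 The Algorithm

The *cost* of an assignment is its number of false clauses, and the *record* is the least cost seen so far. The *gain* of a variable is the decrease in cost caused by flipping it. A *candidate* is a variable that occurs in a false clause.

The taboo list starts empty and holds the last $t$ flips in order, where $t\in\{1,\dots,n\}\cup\{\infty\}$ is the *tenure*. For $t=\infty$ we keep only the latest flip of each variable. A variable outside the list is *fresh*. One variable is *older* than another if its latest flip is earlier, and variables that have never been flipped are oldest.

The algorithm of [8], with its time limit removed, applies the first possible rule below.

- **Aspiration.** If some flip gives a cost below the record, make the best such flip and empty the list.
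- **Taboo.** If some candidate is fresh, flip a fresh candidate of largest gain.
- **LRU.** Flip the oldest candidate.

Consecutive aspiration steps form the oblivious local search stage of [8], and the steps between such stages form the *escape phases*. Ties are broken by an arbitrary fixed rule that depends on the formula and the current state. As in the experiments of [8], the initial assignment is all-false.

### 2.2 Cycles

The *state* consists of the assignment, the record and the list. We regard a state of cost 0 as a fixed point. Let $\mu$ be the number of steps before the sequence of states enters its cycle, and let $\lambda$ be the length of the cycle. The first repeated state occurs at step $\mu+\lambda$.

A repeated assignment need not indicate a loop, since the list may have changed. However, if the assignments are eventually periodic, then so are the lists, with the same period. Thus $\lambda$ is also the least eventual period of the sequence of assignments. Throughout, $\tau=\min(t,n)$.

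## 3 Background

Worst-case work on this algorithm has concerned its approximation ratio. Mastrolilli and Gambardella [7] studied the effect of the tenure for MAX-2-SAT. Pankratov and Borodin [8] proved that tenure $n$ suffices to satisfy a $\frac{k+1}{k+2}$ fraction of the clauses. Cycling is a familiar practical concern, and reactive tabu search [2] changes the tenure when it observes repetitions. We know of no earlier superpolynomial lower bound on $\lambda$ for the algorithm of Section 2.

Exponentially long runs are well known for weighted local search; see Schäffer and Yannakakis [9] and the recent work of Heimann, Hoang and Hougardy [5]. Those runs are strictly improving, so on Boolean variables they have fewer than $2^n$ steps, and without weights at most $m$. Closer to our setting, Cooper et al. [3] showed that a walk which always takes the least recently used edge can need exponential time to cover a graph. That walk keeps a history for every edge of its search space, whereas our list has at most $n$ entries.

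We borrow three ideas. Representing numbers by the arrival times of signals is the principle of race logic [6]. The deletion process in Theorem 3 is a core argument of the kind used by Alon and Kahale [1]. Finally, we enumerate permutations by the following rule, which is the only external result used in our proofs.

**Cool-lex rule (Williams [10]).** *Given a permutation $\pi_1\cdots\pi_N$ of $\{1,\dots,N\}$, let $j$ be the length of its longest decreasing prefix. If $j\ge N-1$, move the last entry to the front. Otherwise, move $\pi_{j+1}$ to the front if $\pi_{j+2}>\pi_j$, and move $\pi_{j+2}$ to the front if not. Iterating this map visits all $N!$ permutations in a single cycle.*

## 4 Worst-Case Analysis of Tabu Search Cycles

Counting states gives the upper bound.

**Lemma 1.** *On every formula, $\mu+\lambda\le(m+1)(2e)^n\,\tau!$.*

*Proof.* There are $2^n$ assignments, $m+1$ records, and at most $\sum_{j\le\tau}n^j\le\tau!\sum_{j\le \tau} n^j/j!\le e^n\tau!$ lists. ∎

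The lower bound rests on the following observation. If several variables in the list are kept as candidates, the LRU rule flips them in the same order as last time. This order is therefore a memory that survives the flips. We construct clauses that copy and compare positions in the order, and use them to run a simple machine. From now until Theorem 3, $k\ge3$.

### 4.1 A Machine That Enumerates Permutations

A *configuration* of the machine consists of a mode, a counter in $\{0,1,2\}$, and a queue $q_1,\dots,q_{N+1}$ holding $0,\dots,N$ in some order. Initially the mode is *wait*, the counter is 0, and the queue is $0,\pi_1,\dots,\pi_N$ for a permutation $\pi$.

A step applies Table 1 and then moves the first queue entry to the back. When the third row applies with $q_1=1$, the counter is also increased, unless it is already 2.

**Table 1.** One step of the machine

| Mode | Condition | Swap $q_1,q_2$ | Next mode |
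|---|---|---|---|
| wait | $q_1\ne0$ | no | wait |
| wait | $q_1=0$ | no | move |
| move | $q_2=0$ | no | wait |
| move | $q_2>q_3$ | yes | move |
| move | $0<q_2<q_3$ and $q_1>q_2$ | yes | wait |
| move | $0<q_2<q_3$ and $q_1<q_2$ | yes | last |
| last | always | yes | wait |

**Lemma 2.** *For every $\pi$, the machine passes through at least $N!$ configurations with counter 1. Afterwards the counter is always 2, and at least $N!$ configurations occur infinitely often.*

*Proof.* Start in mode *wait* with queue $0,a,\rho_1,\dots,\rho_{N-1}$. After $N+1$ steps the mode is again *wait*, 0 is again first, and only $a$ has moved. If $\rho$ is decreasing, $a$ goes to the end. Otherwise, let $j$ be least with $\rho_j<\rho_{j+1}$. Then $a$ is placed after $\rho_j$ if $a>\rho_j$, and after $\rho_{j+1}$ if not.

In each case the cool-lex rule moves $a$ back to the front. A pass of $N+1$ steps therefore applies the inverse of that rule, and successive passes cycle through all permutations. The condition for increasing the counter holds only in the pass on $1,N,N-1,\dots,2$, so it holds once in every $N!$ passes. ∎

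Encode the mode and counter by an integer $\sigma\in\{0,\dots,8\}$. From the *inputs* $\sigma,q_1,q_2,q_3$, a step computes the new values of $\sigma,q_1,q_2$ and the entry $\mathit{out}$ that goes to the back.

Each output is an input or one of the *constants* $0,\frac12,1,\dots,8$, selected by a fixed decision tree. Every test compares two of $q_1,q_2,q_3$, or an input with a non-integer constant. Evaluating the trees from the leaves gives a fixed sequence of $L$ instructions of the form
$$y\leftarrow(\text{if }a<b\text{ then }u\text{ else }v).$$
Here $a,b,u,v$ are inputs, constants or earlier results. The number $L$ does not depend on $N$, and the compared values are never equal.

### 4.2 The Formula

The parameters are an odd integer $P\ge3L+3$, integers $r\ge1$ and $h\ge k$, and a permutation $\pi$ of $\{1,\dots,N\}$, where
$$S=rP,\qquad N=r(P-2)+2.$$
We will divide the execution into consecutive *slots* $-1,0,1,\dots$, and we call slot $2j$ *beat* $j$. Along with the clauses we describe the intended *timetable* of flips. A variable *rises* when it becomes 1 and *falls* when it becomes 0.

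**The clock.** Each clock variable has a *schedule*, which is a subset of $\mathbb Z_{2P}$. For each $s\in\mathbb Z_{2P}$ there is a *class* $c^s$ of variables $c^s_0,\dots,c^s_k$ with schedule $\{s\}$. For each set $T\subseteq\mathbb Z_P$ appearing in Table 2 there is a *pool* $G_T$ of $h$ variables with schedule $\{2j:j\in T\}$. There are at most $3P$ such sets, and none contains two cyclically consecutive residues.

For every integer $s\ge1$ whose residue is in its schedule, a clock variable is due to rise in slot $s-1$ and to fall in slot $s+1$. In addition, $c^0_0$ starts at 1 and is due to fall in slot 1. For each clock variable $g$ and each $s$ in its schedule, we include the clauses
$$g\vee c^{s-2}_0\vee\neg c^{s-1}_3\vee\dots\vee\neg c^{s-1}_k,\tag{K1}$$
$$\neg g\vee\neg c^{s+1}_2\vee\dots\vee\neg c^{s+1}_k.\tag{K2}$$
For each class we also include all $k+1$ clauses consisting of $k$ negated variables of that class. We call these (K3).

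**The wires.** A *wire* with *life* $[p,p+d]$, where $d$ is odd, is a variable due to flip once in each of the beats $p,\dots,p+d$. Its lives repeat with period $P$, and it is 0 between them. There are two kinds.

- For each input or constant $a$ and each $0\le j<P$, there is a *short wire* $a[j]$ with life $[j,j+1]$. The result of instruction $i$, for $1\le i\le L$, has such wires for $3i+1\le j<P$.
- For $1\le i\le S$, there is a *long wire* $x_i$ with life $[(i-1)(P-2),\,i(P-2)]$.

Every wire except the first wire of a result has a *source*.

- The source of $a[j]$ is $a[j-1]$, and that of $x_i$ is $x_{i-1}$, whenever these exist.
- The source of $x_1$ is $\mathit{out}[P-1]$, and that of $q_3[0]$ is $x_S$.
- For a constant $a$, the source of $a[0]$ is $a[P-1]$.
- For $a\in\{\sigma,q_1,q_2\}$, the source of $a[0]$ is $a'[P-1]$, where $a'$ holds the new value of $a$.

Each life of a wire begins in the beat in which a life of its source ends.

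For the analysis, we let a wire *carry* a number during each life. A wire with a source takes over the number of that source. The first wire of a result carries the value that its instruction computes from the numbers on its arguments.

Call a wire *live* if one of its lives contains both beats 0 and 1. The live short wires are the wires $a[0]$, and they initially carry the inputs and constants of the first machine step. There are $N-2$ live long wires. For $0\le j\le N-3$, the wire $x_i$ with $(i-1)(P-2)\le jP<i(P-2)$ is live, and it initially carries $q_{N+1-j}$.

The long wires delay a number by $S(P-2)=(N-2)P$ beats, and an entry takes $N-2$ machine steps to travel from the back of the queue to position 3. Hence:

> $(*)$ In beat $jP$, the live wires carry the constants and the configuration after $j$ machine steps. Each live wire represents the same item for every $j$.

Table 2 lists short clauses, called *cores*, each with a set $T$ of beats modulo $P$. Each core is padded to length $k$ with negations of distinct variables of $G_T$, chosen arbitrarily. For $k=3$, cores (C4) and (C5) receive no padding.

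**Table 2.** The cores

| | Core | $T$ | Included for |
|---|---|---|---|
| (C1) | $\neg x$ | $p+1,p+3,\dots,p+d$ | each wire $x$, with life $[p,p+d]$ |
| (C2) | $x$ | $p+2,p+4,\dots,p+d-1$ | each long wire $x$ |
| (C3) | $x'\vee x$ | $p$ | each wire $x$ with source $x'$ |
| (C4) | $\neg b[3i-1]\vee\neg a[3i]\vee f$ | $3i$ | instruction $i$ |
| (C5) | $\neg f\vee\neg u[3i+1]\vee y[3i+1]$ | $3i+1$ | instruction $i$ |
| (C6) | $u[3i+1]\vee\neg f$ | $3i+2$ | instruction $i$ |

Each instruction has four new variables $f$, called *flags*. Two of them receive cores (C4)–(C6) as shown. The other two receive these cores with $(b,a,v)$ in place of $(a,b,u)$.

**The starter.** The remaining variables are $e_1,\dots,e_k$, $w_1,\dots,w_h$, and $z_{ij}$ for $1\le i<k$ and $1\le j\le3$.

Define the assignment $X^0$ as follows. It sets $c^0_0=1$, gives each live wire the value that the timetable prescribes just before beat 0, and sets all other variables to 0. Let $\ell(x)$ be the literal of $x$ that is false under $X^0$.

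The *fuse* is the sequence consisting of $w_1,\dots,w_h$, then the live wires in nondecreasing order of their initial numbers, and then $c^1_0,\dots,c^1_k$. We include the following clauses.

- (S1) All $k$-clauses on $e_1,\dots,e_k$ except the all-negative one.
- (S2) $\neg e_1\vee\dots\vee\neg e_{k-2}\vee w_i\vee z_{ij}$, for $1\le i<k$ and $1\le j\le3$.
- (S3) For each member $x$ of the fuse from $w_k$ on, with predecessor $x^-$, the clause $\ell(x)\vee\neg\ell(x^-)$. It is padded with the negations of any $k-2$ variables $w_i$ that precede $x^-$.
- (S4) $\neg w_i\vee\neg c^1_2\vee\dots\vee\neg c^1_k$, for $1\le i\le h$.

The resulting formula $\Phi$ has
$$n_0=S+O(Ph)\text{ variables}\quad\text{and}\quad 3S+(N-2)+O(P^2h)\text{ clauses}.\tag{1}$$
The first two terms in the clause count are the clauses (C1)–(C3) and (S3) of the long wires.

The only clause false under $X^0$ is $e_1\vee\dots\vee e_k$. Changing all $e_i$ and $z_{ij}$ to 1 satisfies $\Phi$, so there is a satisfying assignment at distance $4k-3$ from $X^0$.

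### 4.3 Execution of Tabu Search

We run the search on $\Phi$ from $X^0$, assuming
$$t\ge n_0+h+k.\tag{2}$$
Slot $-1$ ends with the first flip of $w_h$, and slot 0 ends with the first flip of $c^1_k$. During slot $s\ge1$, a variable is *free* if it was flipped neither in slot $s-1$ nor earlier in slot $s$. A false clause *calls* its free variables. Slot $s$ lasts as long as some variable is called.

**Lemma 3.** *Suppose that no variable is flipped twice in slots $-1$ and $0$ together. As long as aspiration does not apply, the following hold in each slot $s\ge1$.*

*(a) Every fresh variable is free, and every step flips a called variable.*

*(b) Let $s\ge2$. Suppose that $x$ was flipped in slot $s-2$ and is a candidate from the start of slot $s$ until its next flip. Then $x$ is the oldest candidate when it is flipped.*

*Proof.* (a) By induction, the flips of slot $s-1$ and of slot $s$ so far involve distinct variables. There are at most $n_0\le t$ of them, so all are in the list. Thus the variables that are not free are not fresh, and they are younger than all free variables. Neither the taboo rule nor the LRU rule chooses one of them while a free candidate exists.

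(b) While $x$ is a candidate and is in the list, neither rule flips a variable younger than $x$. Together with (a), this shows by induction that the flips since that of $x$ involve distinct variables. There are fewer than $n_0$ of them, so $x$ stays in the list. It can therefore be flipped only by the LRU rule. ∎

**Lemma 4.** *Aspiration never applies. Slots $-1$ and $0$ flip the fuse, and from slot 1 on the clock and the wires follow the timetable. In every beat, the wires that flip do so in nondecreasing order of the numbers they carry.*

*Proof.* We verify all the claims below by a simultaneous induction on the steps.

*Aspiration.* The record is 1, so aspiration requires a satisfying assignment at distance 1. By (K3), a satisfying assignment has at least two zeros in every class. Throughout slot $s\ge1$ the class $c^s$ is all 1, so the distance is at least 2.

For the earlier slots, note that a satisfying assignment has all $e_i=1$ by (S1). If it also had $w_1=\dots=w_{k-1}=1$, then (S3) would force $c^1$ to be all 1. So it has $w_i=0$ for some $i<k$, and (S2) gives $z_{i1}=z_{i2}=z_{i3}=1$. All $z_{ij}$ are 0 during slots $-1$ and 0, so the distance is then at least 3.

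*Slots $-1$ and $0$.* Suppose that so far only variables $e_i$ and members of the fuse have been flipped, each once, and that $c^1_k$ has not. Then (K1), (K2) and (S4) are true, since each contains some $\neg c^s_k$. The clauses from Table 2 are true, since each contains the negation of a pool variable or of a wire that is not live. A false clause (K3) has no fresh variable.

The fresh candidates therefore come from (S1)–(S3). A clause (S1) is false as long as some $e_i$ is unflipped. When a clause (S2) is false, its variable $w_i$ is fresh. Flipping $w_i$ satisfies three clauses and can falsify only the clause (S3) of $w_k$. Its gain is thus at least 2, while $z_{ij}$ has gain 1, so no $z_{ij}$ is chosen.

No clause (S3) is false until $w_1,\dots,w_{k-1}$ have all risen. From then on exactly one is false, and its only fresh variable is the next member of the fuse.

There is always a fresh candidate, so no variable is flipped twice, and the fuse is flipped in order from $w_k$ to $c^1_k$. The flips of $e_{k-1}$ and $e_k$ may be postponed. After slot 0, the clock and the wires have the values prescribed by the timetable.

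*The starter from slot 1 on.* Slot $-1$ has at most $h+k$ steps, and slots 0 and 1 together have at most $n_0$. By (2), no flipped variable becomes fresh before slot 1 ends. A false clause (S1) or (S2) always contains a variable that has never been flipped, so no $e_i$ is flipped a second time.

In slot 1, (S4) calls every $w_i$, and each falls. The slot cannot end until all $e_i$ and $z_{ij}$ are 1. A clause (S3) that contains a wire or a clock variable is true throughout slot 1, by its literal $\ell(x)$.

After slot 1, each starter clause is satisfied by some $e_i$, $z_{ij}$ or $\neg w_i$. These variables occur in no other clauses, so they never flip again.

*The clock.* A clock variable with value 1 is free only in the slot in which it is due to fall. A negative occurrence, in any clause, therefore never calls it at a wrong time.

The only positive occurrences left to consider are in (K1). The clause (K1) for $g$ and $s$ can be false only when $c^{s-1}_k=1$, and thus only in slots $s-2,s-1,s$ modulo $2P$. It is satisfied by $c^{s-2}_0$ in slot $s-2$ and by $g$ in slot $s$. In slot $s-1$, both of these variables are due to flip. So there are no unscheduled flips.

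Conversely, $c^s$ is all 1 throughout slot $s$. Hence (K2) calls every variable due to fall in that slot, including $c^{s-1}_0$. Once $c^{s-1}_0$ has fallen, (K1) calls every variable due to rise. Those variables are free, because distinct elements of a schedule are at least 4 apart. So all scheduled flips take place.

In particular, throughout beat $j\ge1$ the pool $G_T$ is all 1 if $j\in T$, and all 0 otherwise. A padded clause is then equivalent to its core if $j\in T$, and is true if not.

*Wires and flags in odd slots.* In slot $2j+1$, a padded clause can be false only if $j+1\in T$, or if $j\ge1$ and $j\in T$. In the latter case its core was left true by beat $j$. In the former case, (C3) and (C6) are true, because their first wire is still 1. Cores (C1) and (C2) may be false, but their wire was flipped in beat $j$ and is not free.

Cores (C4) and (C5) are true between beats, as shown below. Hence no wire or flag is called in an odd slot.

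*Wires in beat $j\ge1$.* Call a wire *held* if one of its lives contains both beats $j-1$ and $j$. Call a wire or flag *idle* if it was flipped neither in beat $j-1$ nor so far in beat $j$. Idle variables are older than held wires. A wire whose life begins in beat $j$ starts that beat idle, because $d\le P-2$.

Each held wire is called by (C1) or (C2) from the start of the beat until it flips. By Lemma 3(b), the held wires flip in the same order as in beat $j-1$, and none of them flips while an idle variable is a candidate.

A core (C3) with $j\in T$ is true until the held wire $x'$ falls, and then it calls the idle wire $x$. So $x$ rises after $x'$ falls and before the next held wire flips. This is a correct position for the number that $x$ takes over.

*Instructions.* Consider instruction $i$, with beats taken modulo $P$. Its flags are 0 and idle at the start of beat $3i$. By symmetry, assume that $a<b$.

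The two wires of a core (C4) can both be 1 only during beat $3i$. In that beat $a[3i-1]$ falls before $b[3i-1]$, so $a[3i]$ rises while $b[3i-1]$ is still 1. This calls the first two flags, and both rise before the next held wire flips. On the other hand, $b[3i]$ rises only after $a[3i-1]$ has fallen. The other two flags are therefore never called, and their cores stay true.

For the first two flags, (C5) is true until $u[3i+1]$ rises in beat $3i+1$. Then both copies of (C5) are false, and they call the two flags and the idle wire $y[3i+1]$. This wire is older than the flags, so the LRU rule cannot choose a flag.

If a flag is fresh, then so is $y[3i+1]$. The gain of the flag is at most 1. The gain of $y[3i+1]$ is at least 2, because its only negative occurrence is in (C1), whose padding is true in this beat. So the taboo rule cannot choose a flag either.

Thus the flags stay 1, and $y[3i+1]$ rises after $u[3i+1]$ and before the next held wire flips. This is a correct position for the number $u$.

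In beat $3i+2$, the wires $u[3i+1]$ and $y[3i+1]$ are both held, so $u[3i+1]$ falls first. Therefore (C5) stays true. Then (C6) calls the two flags, and they fall.

We have examined (C4) and (C5) at all times, so the argument also covers their unpadded form. All clauses are now accounted for. In each beat, the held wires keep their order, and every other wire that flips is placed after a held wire with the same number and before the next held wire. The order is therefore nondecreasing. ∎

**Lemma 5.** *Under (2), the search on $\Phi$ from $X^0$ has $\min(\mu,\lambda)\ge N!$.*

*Proof.* Call a state a *checkpoint* if the latest entry of its list is $c^2_0$ and $c^2_0=1$. There is exactly one checkpoint in each slot $2jP+1$ with $j\ge0$, and there are no others.

At that checkpoint, the list contains all flips of beat $jP$. By Lemma 4, it sorts the live wires by their numbers. The queue entries are $0,\dots,N$, so their order determines them, and $\sigma$ is determined by its position among the non-integer constants. By $(*)$, the state determines the configuration after $j$ machine steps.

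Now apply Lemma 2. The cycle contains checkpoints for at least $N!$ configurations, so $\lambda\ge N!$. There are at least $N!$ checkpoints with counter 1, and they occur only finitely often. They precede the cycle, so $\mu\ge N!$. ∎

Two changes to $\Phi$ preserve Lemmas 4 and 5. First, we may negate all occurrences of the variables that are 1 in $X^0$, so that the initial assignment becomes all-false. Second, we may add all-negative *filler* clauses on new variables. These variables never become candidates.

**Theorem 1.** *Fix $k\ge3$. For every $n$ and every tenure with $\tau$ sufficiently large, there is a satisfiable exact $k$-CNF formula with $n$ variables and $O(n)$ clauses on which, for every tie-breaking rule,*
$$\min(\mu,\lambda)\ge\bigl(\tau-O(\sqrt\tau)\bigr)!.$$
*The search never improves on the initial assignment, which is at distance $4k-3$ from a satisfying one.*

*Proof.* Take $h=k$, let $P$ be the least odd integer above $\sqrt\tau$, and let $r$ be largest such that $n_0+h+k\le\tau$. By (1), $S=\tau-O(\sqrt\tau)$ and there are $O(\tau)$ clauses. Also, $N=S-2r+2=\tau-O(\sqrt\tau)$. Cover the unused variables with $O(n)$ filler clauses and apply Lemmas 4 and 5. ∎

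By Lemma 1, the bound is optimal up to a factor $2^{O(n)}$.

## 5 Results for Random Formulas

As in [8], a random formula is a sequence of $m$ independent clauses, each uniform among the $2^k\binom nk$ possibilities. A given sequence has probability about $n^{-km}$, so a single example does not yield a large expectation. However, almost all clauses of $\Phi$ can be chosen with nearly as much freedom as random clauses, and $\Phi$ needs only four clauses per variable.

**Theorem 2.** *Fix $k\ge3$ and any tie-breaking rule. Suppose that $\tau=\Omega(n)$, $m=\Omega(n)$ and $m=o(n\log n)$. Put $\nu=\min(\tau,m/4)$. With probability at least $n^{-o(n)}$, a random formula has*
$$\min(\mu,\lambda)\ge n^{(1-o(1))\nu}.$$
*Consequently, $\mathbb E\mu$ and $\mathbb E\lambda$ are both $n^{\Theta(n)}$. If also $m\ge4n$, both are $(\tau!)^{1+o(1)}$.*

*Proof.* Let $P$ be the least odd integer above $\log n$, and put $h=\lceil n/\log^3n\rceil$ and $D=\lceil m/\log n\rceil=o(n)$. Choose $r$ largest such that $n_0+h+k+D\le\tau$ and $\Phi$ has at most $m$ clauses. By (1), both $S$ and $N$ are $\nu-o(n)$.

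Complete $\Phi$ to $m$ clauses with $F$ filler clauses on $D$ spare variables, and negate variables so that the start is all-false. Then
$$3S+(N-2)+F=m-O(n/\log n).\tag{3}$$
Every formula obtained in this way has $\min(\mu,\lambda)\ge N!=n^{(1-o(1))\nu}$. It remains to count them.

Fix the set of variables that serve as long wires, and fix the role of every other variable. List the clauses in six blocks. The first three contain the clauses (C1), (C2) and (C3) of the long wires. The fourth contains the clauses (S3) of the live long wires, and the fifth contains the fillers. The last block contains all remaining clauses, ordered and padded by a fixed rule. We vary the choices in Table 3.

**Table 3.** The choices that are counted

| Choice | Number of ways |
|---|---|
| Which variable is $x_i$, for each $i$ | $S!$ |
| The permutation $\pi$ | $N!$ |
| The order within the first four blocks | $(S!)^3(N-2)!$ |
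| The padding in the first two blocks | $\binom h{k-1}^{2S}$ |
| The padding in the third and fourth blocks | $\binom h{k-2}^{S+N-2}$ |
| The fillers | $\binom Dk^F$ |

All $h$ variables $w_i$ are available as padding in the fourth block, because the first live wire of the fuse carries 0 and is therefore short.

Different choices give different sequences of clauses. Indeed, ignore the signs and delete the padding. The third block then forms a path that starts at a fixed short wire, and this path determines $x_1,\dots,x_S$. The clauses (S3) likewise determine the order of the live wires in the fuse, and hence $\pi$. The other choices can then be read off directly.

Each factorial $j!$ in Table 3 equals $n^j2^{-O(n)}$. Each $\binom hj$ equals $n^j/(\log n)^{O(1)}$. Moreover, $\binom Dk^F=n^{kF-o(n)}$, because $m=o(n\log n)$ and
$$m\log\frac nD\le n\log n\cdot\frac Dn\log\frac nD=o(n\log n).$$
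The number of sequences is therefore $n^{E-o(n)}$, where
$$\begin{aligned}E&=4S+2N-2+2(k-1)S+(k-2)(S+N-2)+kF\\&=k(3S+N-2+F)+2.\end{aligned}$$
By (3), $E=km-o(n)$. Each sequence has probability at least $(2n)^{-km}$, and $2^{km}=n^{o(n)}$. The total probability is thus at least $n^{-o(n)}$.

Both expectations are therefore at least $n^{\nu-o(n)}$, and Lemma 1 bounds them by $n^{\tau+o(n)}$. If $m\ge4n$, then $\nu=\tau$. ∎

We now show that the condition $m=o(n\log n)$ is of the right order. In a dense formula, most variables are locked into a fixed cyclic order after their first flips, which leaves few variables to store information.

**Theorem 3.** *Fix $k\ge2$ and any tie-breaking rule, and let $t=\infty$. Put $\alpha=m/n$. There is a constant $C=C(k)$ such that the following hold for all large $n$.*

*(a) If $\alpha\ge C$, then $\mu+\lambda\le m\,n^{C(1+n/\alpha)}$ with probability at least $1-e^{-n}$.*

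*(b) If $\alpha\ge C\log n$, then $\mathbb E(\mu+\lambda)\le m\,n^{C(1+n/\alpha)}$.*

*Proof.* Split the variables into halves $A$ and $B$ with $|A|=\lfloor n/2\rfloor$. Let $Y$ be an assignment and $\bar Y$ its complement.

Say that a set $K$ *supports* a variable $x$ if the following holds for each of the two literals of $x$ and each $Z\in\{Y,\bar Y\}$. The formula has a clause consisting of that literal and $k-1$ literals false under $Z$, whose variables lie in $K$ and in the half opposite to $x$.

Starting with $K$ equal to the set of all variables, delete unsupported variables one at a time. For an integer $1\le b\le n/4$, call the formula *$b$-good* if this process makes fewer than $b$ deletions for every choice of $A$ and $Y$.

*Most formulas are good.* Suppose that a set $R$ of $b$ variables is deleted. Then the complement of $R$ supports no member of $R$. There are at most $2^n\cdot2^n\cdot5^n$ ways to choose $A$, $Y$, $R$ and one of the four failed requirements for each member of $R$.

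Each such choice forbids at least $b\binom{\lfloor n/2\rfloor-b}{k-1}$ clauses. These clauses are distinct, because each contains exactly one variable of $R$. They form a fraction at least $cb/n$ of all clauses, for some $c=c(k)>0$. Hence
$$\Pr[\text{not }b\text{-good}]\le20^ne^{-c\alpha b}.\tag{4}$$

*Good formulas have short runs.* Each value of the record corresponds to at most one escape phase. The *first round* of a phase lasts until no candidate is fresh for the first time. A phase that ends before completing this round has at most $n+1$ states.

For any other phase, order the variables by their flips in the first round, with the unflipped ones last. Let $A$ be the first half of this order. Let $Y$ give the variables of $A$ their values at the end of the round, and those of $B$ their values at its start.

The *moment* of $x$ is the time just before its flip in the round, or the end of the round if $x$ is not flipped. At the moment of $x$, the half opposite to $x$ agrees with $Y$.

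Let $K$ be the set left by the deletion process. Every $x\in K$ is a candidate at its moment. It was therefore flipped in the round, since no candidate is fresh when the round ends.

We claim that the variables of $K$ keep flipping in the same cyclic order for the rest of the phase. When $x$ is next in this order, the values on $K$ are those at the moment of $x$, or their complements. In either case $x$ is a candidate, because $K$ supports it. It is the oldest variable of $K$, and no variable of $K$ is fresh. So no other variable of $K$ is flipped before $x$, which proves the claim.

After the first round, the values and the order of $K$ thus have at most $2n$ possibilities. Each other variable has two values and at most $n+1$ positions, counting absence from the list. On a $b$-good formula, a phase has at most $n+1+2n(2n+2)^b\le(2n+2)^{b+1}$ states. Hence
$$\mu+\lambda\le M(b):=(m+1)(2n+2)^{b+1}.$$

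*Conclusion.* Let $b_0=\lceil6n/(c\alpha)\rceil$, which is at most $n/4$ for large $C$ and $n$. For $b\ge b_0$, the right side of (4) is at most $e^{-c\alpha b/2}\le e^{-3n}$. Taking $b=b_0$ proves (a).

Using Lemma 1 for the formulas that are not $\lfloor n/4\rfloor$-good, we obtain
$$\mathbb E(\mu+\lambda)\le M(b_0)+\sum_{b=b_0}^{\lfloor n/4\rfloor-1}M(b+1)e^{-c\alpha b/2}+(m+1)(2e)^n\,n!\,e^{-c\alpha\lfloor n/4\rfloor/2}.$$
If $\alpha\ge C\log n$ and $C$ is large, the sum and the last term are each at most $m+1$. This proves (b). ∎

For polynomially bounded $m$ and an infinite list, the expected time to the first repeated state is therefore $2^{o(n)}$ when $m=\omega(n\log n)$, and polynomial when $m=\Omega(n^2)$. Part (a) also shows that at large constant densities the typical running time is far below the mean.

## 6 Future Work

Our results do not determine the typical cycle length at constant density. Is the median of $\lambda$ polynomial for random 3-SAT at density 4.25? The construction needs clauses of length at least three, so the worst case for MAX-2-SAT also remains open. For constant densities below 4, Theorem 2 gives the expectations as $n^{\Theta(n)}$, and it would be interesting to find the constant in the exponent. Finally, we have not analyzed the hybrid method of [8], in which non-oblivious local search supplies the initial assignment. Are its expected cycles equally long?
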